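# Optimal Approximate Feature Maps for the Kendall Kernel

Claude

*Autonomous unpublished manuscript*

## Overview

Jiao and Vert [7] write the Kendall kernel on $\mathbb S_n$ as an inner product in dimension $\binom n2$. This note determines how far that dimension can be reduced if every kernel value may be off by $\varepsilon\le 1/4$. The answer is $\Theta(\min\{n^2,n/\varepsilon^2\})$, even when arbitrary nonlinear features are allowed. For the Mallows kernel with $n^{-2}\le\lambda\le n^{-1}$ and small $\varepsilon\ge n^{-1/2}$, the answer is $n/\varepsilon^2$ up to logarithmic factors.

## Kendall Kernel with Few Features

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

- With $\Phi(\sigma)=(\operatorname{sgn}(\sigma(i)-\sigma(j)))_{i<j}$ and $n_d$ the number of discordant pairs, the kernels of [7] are
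$$K_\tau(\sigma,\sigma')=\langle\Phi(\sigma),\Phi(\sigma')\rangle\big/\tbinom n2,\qquad K_M^\lambda(\sigma,\sigma')=e^{-\lambda n_d(\sigma,\sigma')}.$$
- An *$\varepsilon$-mapping* of a kernel $K$ is any map $\Psi$ into $\mathbb R^r$ such that
$$|\langle\Psi(x),\Psi(x')\rangle-K(x,x')|\le\varepsilon\quad\text{for all }x,x'.$$
The least possible $r$ is denoted $D(K,\varepsilon)$.
- The *$q$-bucketing* of a ranking cuts it into at most $q$ consecutive runs of at most $\lceil n/q\rceil$ items and records the run of each item. There are at most $q^n$ bucketings. In each, at most a fraction $1/q$ of the pairs share a run.

**Theorem 1 (Main Theorem).** *For all $n\ge2$ and $0<\varepsilon\le1/4$,*
$$c\min\{n^2,n/\varepsilon^2\}\le D(K_\tau,\varepsilon)\le C\min\{n^2,n/\varepsilon^2\}.$$

*Proof.* **Upper bound.** The exact mapping gives $D\le\binom n2$. For the other bound, draw $r$ independent uniform pairs $e_1,\dots,e_r$ and put $\Psi=r^{-1/2}(\Phi_{e_t})_{t\le r}$. Then $\langle\Psi(\sigma),\Psi(\sigma')\rangle$ is an empirical mean of the function $e\mapsto\Phi_e(\sigma)\Phi_e(\sigma')$, whose true mean is $K_\tau(\sigma,\sigma')$.

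The $q$-bucketings of $\sigma$ and $\sigma'$ determine this function outside a fraction $2/q$ of the pairs. So these functions are covered by $N(\eta)\le\lceil8/\eta^2\rceil^{2n}$ brackets of $L^2$-width at most $\eta$. For a class bounded by $1$, the bracketing inequality [16, Corollary 19.35] bounds the expected largest deviation by
$$Cr^{-1/2}\int_0^1\sqrt{1+\log N(\eta)}\,d\eta=O\big(\sqrt{n/r}\big).$$
Hence $r=O(n/\varepsilon^2)$ suffices.

**Lower bound for small $\varepsilon$.** Let $p=\lfloor n/2\rfloor$ and $Q=\{\pm1\}^p$. For $a,b\in Q$ and $i,j\le p$, give item $i$ the score $2+a_i$ and item $p+j$ the score $3+b_j$. Give any leftover item the score $0$. Let $\sigma(a,b)$ rank the items by score, breaking ties by index. Then
$$\Phi_{i,p+j}(\sigma(a,b))=-1+\tfrac12(1+a_i)(1-b_j),$$
and every other coordinate of $\Phi$ depends on at most one of $a,b$.

Define the *odd part* of a function $f$ on $Q^2$ as $\frac14\sum_{s,t=\pm1}st\,f(sa,tb)$. The only nonzero coordinates of the odd part of $\Phi\circ\sigma$ are $-a_ib_j/2$. Taking odd parts does not increase a uniform error on inner products. So if $\Psi$ is an $\varepsilon$-mapping of $K_\tau$, the odd part of $\Psi\circ\sigma$ is an $\varepsilon$-mapping of $\langle a,a'\rangle\langle b,b'\rangle/\big(4\binom n2\big)$.

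Since $4\binom n2\le12p^2$, rescaling gives a $12\varepsilon$-mapping of the *product kernel*
$$K_\otimes\big((a,b),(a',b')\big)=\frac{\langle a,a'\rangle\langle b,b'\rangle}{p^2}.$$
Theorem 2 below gives the claim when $12\varepsilon\le\delta_0$.

**Lower bound for $\delta_0/12<\varepsilon\le1/4$.** Here it suffices to show $r\ge cn$. For fixed $\sigma$ and uniform $\sigma'$, Hoeffding's inequality for U-statistics [6] gives $\mathbb P(K_\tau(\sigma,\sigma')>1/4)\le e^{-p/32}$. A greedy choice therefore yields at least $e^{p/32}$ rankings with pairwise kernel values at most $1/4$. Their images have squared norms at most $5/4$ and squared distances at least $1/2$. Comparing volumes gives $e^{p/32}\le5^r$. □

## Product Kernel for Sign Vectors

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for all $p\ge1$ and $0<\delta\le\delta_0$,*
$$D(K_\otimes,\delta)\ge c\min\{p^2,p/\delta^2\}.$$

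A $\delta$-mapping turns out to be within $O(\sqrt\delta)$ of a bilinear map in $L^2$. Simply discarding the remainder would only give $r\ge cp/\delta$. The proof instead evaluates the mapping on random inputs for which the effect of the remainder is controlled by the very quantity being estimated.

Consider real tensors $P=(P_{ijkl})$ with indices in $\{1,\dots,p\}$ and the entrywise inner product.

- $\|P\|_i$, $\|P\|_{il}$, and so on denote the operator norm of the matrix whose rows carry the listed indices and whose columns carry the others.
- Used as a matrix, $P$ has rows $(i,j)$ and columns $(k,l)$. Its partial traces are $(\operatorname{tr}_2P)_{ik}=\sum_jP_{ijkj}$ and $(\operatorname{tr}_1P)_{jl}=\sum_iP_{ijil}$. If $0\preceq P\preceq I$, then
$$\|P\|_i^2=\|P\|_k^2=\|\operatorname{tr}_2(P^2)\|\le\|\operatorname{tr}_2P\|,\tag{1}$$
and likewise for $j,l$ with $\operatorname{tr}_1$.
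- Put $\nu(P)=\max\{\|P\|_i,\|P\|_k,\|P\|_{ij},\|P\|_{il}\}$. The compact set $\mathcal T$ of *tests* consists of the tensors with $\nu\le1$ and their images under $i\leftrightarrow j$, under $k\leftrightarrow l$, and under both.
- A *coupling* is a random $(a,b,a',b')$ with $(a,b)$ and $(a',b')$ each uniform on $Q^2$. It is *loose* if one of $a,b$ is independent of $(a',b')$ and one of $a',b'$ is independent of $(a,b)$.

The first lemma is Krivine's sine trick [9].

**Lemma 1.** *If $M$ is a $p\times p$ matrix with $\|M\|\le1$, there are random $a,a'$, each uniform on $Q$, with $\mathbb E\,aa'^\top=M/2$.*

*Proof.* Put $\Sigma_{ik}=\sin(\pi M_{ik}/4)$. The operator norm is submultiplicative under entrywise products, so $\|\Sigma\|\le\sinh(\pi/4)<1$. Hence there are standard Gaussian vectors with cross-covariance $\Sigma$. Their sign vectors satisfy $\mathbb E\,a_ia'_k=\frac2\pi\arcsin\Sigma_{ik}=M_{ik}/2$. □

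The next lemma rests on a dual form of the noncommutative Khintchine inequality [5, 12]. We prove the form we need by the truncation method of Haagerup and Musat [4].

**Lemma 2.** *For every $P\in\mathcal T$ there is a loose coupling with $\mathbb E\,a_ib_ja'_kb'_l=P_{ijkl}/800$.*

*Proof.* By symmetry, assume $\nu(P)\le1$. Let $b,b'$ be independent and uniform. The *coefficients* of a matrix function $M(b,b')$ are the numbers $\mathbb E\,b_jb'_lM_{ik}$. We first find a function with coefficients $P$ and $\|M\|\le400$ everywhere.

Put $Z(b,b')_{ik}=\sum_{j,l}P_{ijkl}b_jb'_l$. Let $V_m$ be the space of functions $f:Q^2\to\mathbb R^p$ of degree at most $m$ in each of $b,b'$, with norm $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$. We claim that
$$\|Zf\|_2\le4(m+1)\|f\|_2\qquad(f\in V_m).\tag{2}$$

Write $f=f_0+b_jf_1$ with $f_0,f_1$ free of $b_j$, and set $\partial_jf=f_1$. Then $\partial_j^*f=b_jf_0$, so multiplication by $b_j$ equals $\partial_j+\partial_j^*$. For functions $f,g_j$ of degree at most $m$ in $b$, Parseval's identity and duality give
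$$\sum_j\|\partial_jf\|_2^2\le m\|f\|_2^2,\qquad\Big\|\sum_j\partial_j^*g_j\Big\|_2^2\le(m+1)\sum_j\|g_j\|_2^2.$$
Define $\partial'_l$ in the same way for $b'$. With $P^{jl}=(P_{ijkl})_{i,k}$,
$$Zf=\sum_{j,l}\Big(P^{jl}\partial_j\partial'_l+\partial_j^*P^{jl}\partial'_l+(\partial'_l)^*P^{jl}\partial_j+\partial_j^*(\partial'_l)^*P^{jl}\Big)f.$$
In the four sums, $P$ acts through the matrices defining $\|P\|_i$, $\|P\|_{ij}$, $\|P\|_{il}$ and $\|P\|_k$, respectively. Each sum thus has norm at most $(m+1)\|f\|_2$, which proves (2). The same bound holds for $Z^\top$, because $\nu$ is invariant under $i\leftrightarrow k$.

At each point $(b,b')$, split the singular value decomposition as $Z=Z_0+Z_1$, where $Z_1$ keeps the singular values above $200$. Then $Z_1^\top Z_1\preceq(Z^\top Z)^2/200^2$. For $f\in V_1$, two applications of (2) give
$$\|Z_1f\|_2\le\frac{\|Z^\top Zf\|_2}{200}\le\frac{12\cdot8}{200}\|f\|_2\le\tfrac12\|f\|_2.$$

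Let $P'$ be the coefficient tensor of $Z_1$. Each of the four norms in $\nu(P')$ is a supremum of $\mathbb E\langle g,Z_1f\rangle$ over certain unit vectors $f,g\in V_1$. Either one of $f,g$ is constant and the other bilinear, or one is linear in $b$ and the other linear in $b'$. Hence $\nu(P')\le1/2$.

So $Z_0$ has norm at most $200$ and coefficients $P-P'$. Repeating the construction on $P'$ and summing the geometric series produces $M$.

Finally, given $(b,b')$, draw $(a,a')$ by applying Lemma 1 to $M(b,b')/400$. The moments are as required. Both $(a,b,b')$ and $(a',b,b')$ are uniform on $Q^3$, so this is a loose coupling. □

Conversely, every loose coupling produces a test.

**Lemma 3.** *For a loose coupling, let $W=\mathbb E[ab^\top\mid a',b']$. Then the tensor $B_{ijkl}=\mathbb E\,W_{ij}W_{kl}$ belongs to $\mathcal T$.*

*Proof.* By symmetry, assume that $b$ is independent of $(a',b')$. For any matrix $X$, Jensen's inequality gives $\mathbb E\langle X,W\rangle^2\le\mathbb E(a^\top Xb)^2=\|X\|_F^2$. So $0\preceq B\preceq I$, and $\|B\|_{ij}\le1$.

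Conditionally on $(a',b')$, the variables $b_j$ are orthonormal. For $u\in\mathbb R^p$, Bessel's inequality therefore gives
$$\mathbb E\|W^\top u\|^2=\mathbb E\sum_j\mathbb E\big[\langle u,a\rangle b_j\mid a',b'\big]^2\le\mathbb E\langle u,a\rangle^2=\|u\|^2.\tag{3}$$
This says $\operatorname{tr}_2B\preceq I$, so $\|B\|_i,\|B\|_k\le1$ by (1). Lastly, Cauchy–Schwarz and (3) give
$$\sum_{i,j,k,l} B_{ijkl}X_{il}Y_{kj}=\mathbb E\sum_{j,l}(W^\top X)_{jl}(W^\top Y)_{lj}\le\|X\|_F\|Y\|_F,$$
so $\|B\|_{il}\le1$. □

**Lemma 4.** *If $\|P\|_i,\|P\|_j,\|P\|_k,\|P\|_l$ and $\|P\|_{ij}$ are all at most $s$, then $P=2sP_1+sP_2$ with $P_1,P_2\in\mathcal T$.*

*Proof.* Take a singular value decomposition $P_{ijkl}=\sum_t\omega_t(X_t)_{il}(Y_t)_{jk}$, where $(X_t)$ and $(Y_t)$ are orthonormal families of matrices. The first four hypotheses say that
$$\sum_t\omega_t^2X_tX_t^\top,\quad\sum_t\omega_t^2Y_tY_t^\top,\quad\sum_t\omega_t^2Y_t^\top Y_t,\quad\sum_t\omega_t^2X_t^\top X_t$$
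are all $\preceq s^2I$. Write $\sum'$ for the sum over $\omega_t>s$, and let $H$ be that part of $P$. Both $H$ and $P-H$ inherit the four one-index bounds, and $\|P-H\|_{il}\le s$.

In $\sum'$ we have $\omega_t\le\omega_t^2/s$. The operator Cauchy–Schwarz inequality then yields
$$\|H\|_{ij}=\Big\|{\sum}'\omega_t(X_t\otimes I)(I\otimes Y_t)\Big\|\le\Big\|{\sum}'\omega_tX_tX_t^\top\Big\|^{1/2}\Big\|{\sum}'\omega_tY_t^\top Y_t\Big\|^{1/2}\le s.$$
Replacing $Y_t$ by $Y_t^\top$ gives $\|H\|_{ik}\le s$. Hence $\nu(P-H)\le2s$, and $H$ has $\nu\le s$ after the exchange $k\leftrightarrow l$. □

*Proof of Theorem 2.* Let $\psi:Q^2\to\mathbb R^r$ be a $\delta$-mapping with $\delta\le10^{-6}$. Replace it by its odd part, which is again a $\delta$-mapping. Write
$$\psi=\psi_0+h,\qquad\psi_0(a,b)=L(a\otimes b),\qquad G=L^\top L,$$
where $\psi_0$ is the bilinear part of the Fourier expansion. By oddness, all terms of $h$ have total degree at least $4$. A prime on a function denotes evaluation at $(a',b')$.

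**Step 1: the mapping is nearly bilinear.** We have $\mathbb E\|\psi_0\|^2=\operatorname{tr}G$. The diagonal of the kernel gives
$$\big|\operatorname{tr}G+\mathbb E\|h\|^2-1\big|\le\delta.$$
Next, obtain $(a',b')$ from $(a,b)$ by flipping each sign independently with probability $1/4$. Then $\mathbb EK_\otimes=1/4$, and Fourier terms of degree $m$ are damped by $2^{-m}$. Therefore
$$\tfrac14-\delta\le\tfrac14\operatorname{tr}G+\tfrac1{16}\mathbb E\|h\|^2.$$
Together these give
$$\mathbb E\|h\|^2\le7\delta,\qquad\operatorname{tr}G\ge1-8\delta.\tag{4}$$

**Step 2: every test has a small value.** Let $S=\max_{P\in\mathcal T}\langle G,P\rangle$, and take the loose coupling that Lemma 2 assigns to a maximizer. Then
$$\frac S{800}=\mathbb E\langle\psi_0,\psi_0'\rangle=\mathbb E\langle\psi,\psi'\rangle-\mathbb E\langle h,h'\rangle-\mathbb E\langle\psi_0,h'\rangle-\mathbb E\langle h,\psi_0'\rangle.$$
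By looseness, $a$ is independent of $a'$ or $b$ is independent of $b'$. So $\mathbb E|K_\otimes|\le p^{-1/2}$, and the first term is at most $\delta+p^{-1/2}$. The second is at most $7\delta$ in absolute value.

For the third term, condition on $(a',b')$. With $B\in\mathcal T$ from Lemma 3,
$$\mathbb E\big\|\mathbb E[\psi_0\mid a',b']\big\|^2=\langle G,B\rangle\le S.$$
Hence $|\mathbb E\langle\psi_0,h'\rangle|\le\sqrt{7\delta S}$. The fourth term is symmetric, so
$$S/800\le8\delta+p^{-1/2}+2\sqrt{7\delta S}.$$
Solving for $S$ gives an absolute constant $C_1$ with
$$S\le C_1(\delta+p^{-1/2}).\tag{5}$$

**Step 3: low rank yields a test with a large value.** We first show that $G$ puts little weight on a small subspace of either factor. Let $\Pi$ be an orthogonal projection of $\mathbb R^p$ of rank at most $p/25$. Apply Lemma 1 to $\Pi$, and take $b'=b$ independent of $(a,a')$. For this coupling,
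$$\mathbb E\langle\psi_0,\psi_0'\rangle=\tfrac12\langle G,\Pi\otimes I\rangle,\qquad\mathbb EK_\otimes=\frac{\operatorname{tr}\Pi}{2p}.$$
By (4), these differ by at most $\delta+2\sqrt{7\delta(1+\delta)}\le0.006$. Thus
$$\langle G,\Pi\otimes I\rangle\le1/18,\quad\text{and symmetrically}\quad\langle G,I\otimes\Pi\rangle\le1/18.\tag{6}$$

Let $E$ be the orthogonal projection onto the range of $L^\top$, so $\operatorname{tr}E\le r$. Put $s=\max\{1,5\sqrt{r/p}\}$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\operatorname{tr}_2E$ and $\operatorname{tr}_1E$ for the eigenvalues above $s^2$. Both have rank at most $p/25$. Define
$$R=(I-\Pi_1)\otimes(I-\Pi_2),\qquad P=RER.$$
Then $0\preceq P\preceq I$, and both partial traces of $P$ are $\preceq s^2I$. By (1) and Lemma 4, $\langle G,P\rangle\le3sS$.

On the other hand, $I-R\preceq\Pi_1\otimes I+I\otimes\Pi_2$, so (6) gives $\|(I-R)L^\top\|_F^2\le1/9$. Since $EL^\top=L^\top$,
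$$\langle G,P\rangle^{1/2}=\|ERL^\top\|_F\ge\|L\|_F-\tfrac13\ge\tfrac12.$$
Combining the two estimates with (5),
$$s\ge\frac1{12C_1(\delta+p^{-1/2})}.$$

Take $\delta_0=\min\{10^{-6},1/(25C_1)\}$. If $p\ge(25C_1)^2$, the right side exceeds $1$, and so
$$r=\frac{ps^2}{25}\ge c\min\{p^2,p/\delta^2\}.$$
For smaller $p$, the trivial bound $r\ge1$ suffices after decreasing $c$. □

## Mallows Kernel with Few Features

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge8$, $n^{-2}\le\lambda\le n^{-1}$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\min\Big\{n^2,\frac n{\varepsilon^2\log^8(1/\varepsilon)}\Big\}\le D(K_M^\lambda,\varepsilon)\le C\,\frac{n\log(\lambda n^2/\varepsilon)}{\varepsilon^2}.$$

*Proof.* **Upper bound.** Put $q=\lceil2\lambda n^2/\varepsilon\rceil$, and replace each ranking by a fixed representative of its $q$-bucketing. This changes kernel values by at most $\lambda n^2/q\le\varepsilon/2$. By [7], the representatives have unit feature vectors in a Hilbert space, and there are $N\le q^n$ of them. The Johnson–Lindenstrauss lemma [8] preserves their inner products within $\varepsilon/2$ in dimension $O(\varepsilon^{-2}\log N)$.

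**Lower bound.** Let $m=\max\{2,\lfloor1/(\lambda n)\rfloor\}$, and form $\lfloor n/m\rfloor$ blocks of $m$ items. Fix the order of the blocks and the positions of leftover items. Within a block, rank the $u$-th item by the score $z_uu$, where $z_u=\pm1$. Each comparison inside a block is decided by the sign of the later item. So $n_d$ is a weighted Hamming distance on the signs, with weights $w=u-1$.

At least $n/4$ items have $u>m/2$, and their weights satisfy $1/(8n)\le\lambda w\le2/n$. Put $p=\lfloor n/8\rfloor$, keep $2p$ of these signs as $z=(a,b)$, and freeze all others. On this family,
$$K_M^\lambda=A\prod_v(1+\theta_vz_vz_v'),$$
where
$$A=\prod_v\frac{1+e^{-\lambda w_v}}2\ge\frac12,\qquad\theta_v=\tanh\frac{\lambda w_v}2\ge\theta:=\frac1{20n}.$$

Take an $\varepsilon$-mapping and divide it by $\sqrt A$. Average it after multiplying each $z_v$ by an independent random sign. These signs have mean $\rho_1\sqrt{\theta/\theta_v}$ on the coordinates of $a$ and $\rho_2\sqrt{\theta/\theta_v}$ on those of $b$, where $\rho_1,\rho_2\in[-1,1]$. Inner products between the resulting maps are within $2\varepsilon$ of
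$$\prod_i(1+\rho_1\rho_1'\theta a_ia_i')\prod_j(1+\rho_2\rho_2'\theta b_jb_j').$$

We isolate the linear term of each factor by the device used in Pisier's K-convexity estimate [15]. Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Bernstein's inequality states that $|f'(0)|\le\ell\sup_{[-1,1]}|f|$ for polynomials of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\mu$ on $[-1,1]$ of total variation at most $\ell$ whose moments satisfy $\mu_k=\mathbb 1_{k=1}$ for $0\le k\le\ell$.

Integrate the maps against $d\mu(\rho_1)\,d\mu(\rho_2)$. This gives a $2\ell^4\varepsilon$-mapping, in the same dimension, of $F(a,a')F(b,b')$, where
$$F(a,a')=\sum_{J\subseteq\{1,\dots,p\}}\mu_{|J|}^2\,\theta^{|J|}\prod_{i\in J}a_ia_i'.$$
Since $1/320\le\theta p\le1/160$,
$$|F(a,a')-\theta\langle a,a'\rangle|\le\ell^2\sum_{k>\ell}(\theta p)^k\le2^{-\ell}\le\varepsilon.$$
Dividing the map by $\theta p$ therefore yields a $C\ell^4\varepsilon$-mapping of $K_\otimes$. Theorem 2 applies once $\varepsilon_0$ is small enough. □

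## New vs. Earlier Dimension Bounds

- **Exact mappings.** Mania et al. [14] describe the Fourier spectrum of $K_\tau$, and hence its exact rank. Theorem 1 shows that quadratic dimension remains necessary up to error of order $n^{-1/2}$, and no further.
- **Sampled pairs.** Estimating Kendall's correlation from random pairs goes back at least to Bachrach et al. [3]. A union bound as in [17], taken over all of $\mathbb S_n$, gives $O(n\log n/\varepsilon^2)$ features. Standard chaining removes the logarithm. The main contribution here is the matching lower bound.
- **Nearly orthogonal points.** Alon [1] proved that an $N\times N$ matrix within $\varepsilon$ of the identity has rank $\Omega(\log N/(\varepsilon^2\log(1/\varepsilon)))$ for $N^{-1/2}\le\varepsilon<1/4$. This is a standard tool for feature lower bounds (see [13]). Applied to a random code for $K_\otimes$, of size $e^{c\varepsilon p}$, it gives only $\Omega(n/(\varepsilon\log(1/\varepsilon)))$.
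- **Worst-case point sets.** Larsen and Nelson proved that the Johnson–Lindenstrauss bound is optimal for linear maps [10] and then for all maps [11]. Alon and Klartag [2] extended the range of parameters. Their hard sets come from probabilistic or counting arguments, so these theorems do not apply to a prescribed kernel.

Theorem 2 also supplies an explicit hard set. Consider the $N\le4^p$ points $\{0\}\cup\{a\otimes b/p\}$. Preserving their squared distances within a factor $1\pm\varepsilon$ gives, after translation, a $3\varepsilon$-mapping of $K_\otimes$. This requires dimension $\Omega(\varepsilon^{-2}\log N)$ whenever $p^{-1/2}\le\varepsilon\le\delta_0/3$.

## Conclusion

- For uniform error $\varepsilon\le1/4$, the Kendall kernel needs $\Theta(\min\{n^2,n/\varepsilon^2\})$ features. Pairwise comparisons attain this bound, and nonlinear features save at most a constant factor.
- For the Mallows kernel, in the range of Theorem 3 and with $\varepsilon\ge n^{-1/2}$, the dimension is $n/\varepsilon^2$ up to logarithmic factors. Determining those factors is left open.
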